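\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\tilde{p}}
\newcommand{\x}{\tilde{x}}
\newcommand{\z}{\tilde{z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of sharp error bounds for inexact alternating minimization and network manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Müller and Shikhman for inexact alternating minimization, with corrected constants. The proof consists of two inequalities and a geometric sum. A correction is unavoidable: in terms of their rate $\lambda<1$, the general estimates in their 2021 preprint are valid precisely for $\lambda\le 1-1/\sqrt2$. Our estimates cover all $\lambda<1$ and are attained at every iteration. For their network manipulation algorithm we obtain the better rate $\lambda/2$. Here the original estimates are valid precisely for $\lambda\le 2-\sqrt2$. They extend to all $\lambda<1$ if one term in each is multiplied by $\sqrt2$, or without any change if the inexactness condition is imposed at all feasible points.
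\end{abstract}

\section{Introduction}

Agents who want to steer the spread of information in a network often hire organizations to do so. Müller and Shikhman \cite{ms} model this as a process in which the two groups take turns: agents pick organizations, and organizations adapt their starting distributions. Following Nesterov's electoral model of soft clustering \cite{nes}, they identify the process with alternating minimization of a potential. Their main result says that, when each turn is carried out with limited accuracy, the iterates approach an explicit neighborhood of the minimizer at a linear rate $\lambda<1$. It is stated for general objectives in \cite[Theorem 3.1]{ms} and for networks in \cite[Theorem 4.1]{ms}. Our aim is a simpler proof.

The two theorems cannot be proved exactly as printed, because both are false on part of the range $\lambda<1$. In the proof of \cite[Theorem 3.1]{ms}, a recursion $d_{\ell+1}\le\lambda d_\ell+A$ with $d_0=0$ is resolved as $d_{\ell+1}\le A$, so that a geometric sum is lost.\footnote{We refer throughout to the arXiv version of July 2021. We have not seen the later journal version, which may differ, and we claim no priority for restoring the sum.} We establish the following under the hypotheses of \cite{ms}.
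\begin{itemize}
\item[] {\bf General objectives.} Theorem \ref{thm:main} gives bounds that are attained for every choice of the constants. They imply the printed bounds for $\lambda\le1-1/\sqrt2$, and the printed bounds fail for every larger $\lambda<1$ (Proposition \ref{prop:sharp}).
\item[] {\bf Networks.} Theorem \ref{thm:net} gives the rate $\lambda/2$ and requires only $\lambda<2$. It implies the printed bounds for $\lambda\le2-\sqrt2$, and this threshold is exact (Proposition \ref{prop:net}). For all $\lambda<1$ they are off by at most a factor $\sqrt2$, and they are correct under a stricter, also standard, notion of inexactness.
\end{itemize}

We now explain what is simpler. The argument in \cite{ms} runs the exact method next to the inexact one and compares their composite update operators through a chain of lemmas. It imports from \cite{nes} the joint strong convexity of the potential, the Lipschitz continuity of the exact updates, and the linear convergence of the exact method. We compare each half-step directly with the minimizer. This needs no second trajectory, no composite operators and no imported theorem. It also gives limiting errors that are smaller by a factor $\sqrt2$ than those obtained by restoring the sum in \cite{ms}.

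The ingredients are classical. Adding two growth inequalities to compare minimizers is a basic device of perturbation analysis, see \cite[Section 4.4]{bs}. We use it to prove, in one line, the instance of Nesterov's Lipschitz estimate that is needed. Measuring inexact iterates against the fixed point is customary for perturbed contractions \cite[Chapter 12]{or} and for inexact best-response schemes \cite{lei}. Our contribution is the reduction of the theorem to these steps, together with the sharp constants and thresholds.

{\bf Notation.} We write $x^{(j)}$ for the entries of a vector, $e_j$ for the coordinate vectors and $e$ for the all-ones vector. The probability simplex in $\R^n$ is $\Delta_n$, and $\Delta_n^K$ consists of the matrices with $K$ columns in $\Delta_n$. Matrices are paired by $\la U,V\ra=\operatorname{Tr}(U^TV)$.

For a convex set $Q$, a norm $\|\cdot\|$ and $\sigma>0$, we call $F:Q\to\R$ $\sigma$-strongly convex if
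\[
F(z+\alpha(w-z))\le(1-\alpha)F(z)+\alpha F(w)-\alpha(1-\alpha)\frac\sigma2\|w-z\|^2
\]
for all $z,w\in Q$ and $\alpha\in[0,1]$. As in \cite{ms}, subgradients are relative to $Q$: we write $g\in\partial F(z)$ if $F(w)\ge F(z)+\la g,w-z\ra$ for all $w\in Q$. For such $g$, the left-hand side above is at least $F(z)+\alpha\la g,w-z\ra$. Subtracting $F(z)$, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives
\begin{equation}\label{eq:sc}
F(w)\ge F(z)+\la g,w-z\ra+\frac\sigma2\|w-z\|^2,\qquad w\in Q.
\end{equation}
If $z$ minimizes $F$ on $Q$, then $g=0$ is admissible.

\section{Manipulation Model}\label{sec:model}

This section recalls the model of \cite{ms}. It is used only in Section \ref{sec:conv}.

\subsection{Interaction network}
The network is given by a column stochastic $(n\times n)$-matrix $M$ and a number $t$ of periods. A starting distribution $x\in\Delta_n$ results in the state $M^tx$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $M$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

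\begin{ass}\label{ass:M}
The matrix $M$ is invertible.
\end{ass}

\subsection{Agents}
There are $N$ agents and $K$ organizations. Agent $i$ has a target $v_i\in\Delta_n$ and a random vector $\xi_i\in\R^K$ of utility errors.

\begin{ass}\label{ass:xi}
Each $\xi_i$ has mean zero and a density with full support. For $k\ne m$, the density of $\xi_i^{(k)}-\xi_i^{(m)}$ is bounded by a number $\gamma_i^{km}$.
\end{ass}

In \cite{ms}, the bound $\gamma_i^{km}$ is the value of the density at a mode. The agent's surplus function and its conjugate are
\[
E_i(u)=\mathbb{E}\max_{1\le k\le K}\bigl(u^{(k)}+\xi_i^{(k)}\bigr),\qquad
E_i^*(p)=\sup_{u\in\R^K}\{\la p,u\ra-E_i(u)\}.
\]
The conjugate is lower semicontinuous. It is finite on $\Delta_K$ because $E_i(u)\ge\max_ku^{(k)}$. The choice probabilities of all agents form a matrix $P=(p_1,\dots,p_N)\in\Delta_K^N$.

\subsection{Organizations}
Organization $k$ picks $x_k\in\Delta_n$ and earns $\pi_k(M^tx_k)$, to which it gives the weight $1/\eta_k>0$. We put $X=(x_1,\dots,x_K)$ and let $G(X)\in\R^{K\times N}$ have the entries $\|v_i-M^tx_k\|_2$.

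\begin{ass}\label{ass:pi}
Each $-\pi_k$ is lower semicontinuous and $\tau_k$-strongly convex on $\Delta_n$ for the Euclidean norm.
\end{ass}

Semicontinuity serves only to make minima exist, which is taken for granted in \cite{ms}. It is automatic for payoffs that are concave on $\R^n$.

\subsection{Network manipulation algorithm}
The algorithm minimizes the potential
\begin{equation}\label{eq:pot}
\Phi(X,P)=-\sum_{k=1}^K\frac{\pi_k(M^tx_k)}{\eta_k}+\la G(X),P\ra+\sum_{i=1}^NE_i^*(p_i)
\end{equation}
in turn over $P\in\Delta_K^N$ with accuracy $\delta_1$ and over $X\in\Delta_n^K$ with accuracy $\delta_2$. The next section makes this precise.

\section{Inexact alternating minimization}\label{sec:alt}

The notion of accuracy in \cite{ms} is taken from \cite[Definition 2]{sto}.

\begin{dfn}\label{dfn}
Let $\bar z$ minimize a strongly convex function $F$ on $Q$. A point $\z\in Q$ is a \emph{$\delta$-inexact minimizer} of $F$ if $\la g,\z-\bar z\ra\le\delta$ for some $g\in\partial F(\z)$.
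\end{dfn}

Let $Q_1,Q_2$ be nonempty closed convex sets in finite-dimensional normed spaces, and let $\Phi:Q_1\times Q_2\to\R$. We study the following scheme.
\begin{tcolorbox}
Start from $\x_0=x_0\in Q_1$. For $\ell\ge0$, take
\begin{itemize}
\item[] $\p_{\ell+1}$: any $\delta_1$-inexact minimizer of $\Phi(\x_\ell,\cdot)$ on $Q_2$,
\item[] $\x_{\ell+1}$: any $\delta_2$-inexact minimizer of $\Phi(\cdot,\p_{\ell+1})$ on $Q_1$.
\end{itemize}
\end{tcolorbox}

For exact steps, Beck \cite{beck} obtains sublinear rates on composite convex problems. For inexact steps and quadratic coupling, Häusner et al.\ \cite{hrso} bound the objective gap under a quadratic growth condition. The objectives treated in \cite{nes,ms} are
\begin{equation}\label{eq:class}
\Phi(x,p)=f(x)+\la G_1(x),G_2(p)\ra+h(p),\qquad
\lambda:=\frac{L_1^2L_2^2}{\sigma_1\sigma_2}<1.
\end{equation}
Here $f$ and $h$ have convexity parameters $\sigma_1$ and $\sigma_2$, and the middle term is convex in each variable. The maps $G_1$ and $G_2$ have Lipschitz constants $L_1$ and $L_2$, their values being measured in mutually dual norms.

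Let $(x^*,p^*)$ minimize $\Phi$ and let $p_1$ minimize $\Phi(x_0,\cdot)$; existence is discussed in Remark \ref{rem:exist}. We abbreviate
\[
r_\ell=\|\x_\ell-x^*\|,\qquad s_\ell=\|\p_\ell-p^*\|,\qquad
\eps_x=\sqrt{\delta_2/\sigma_1},\qquad \eps_p=\sqrt{\delta_1/\sigma_2}.
\]
In this notation, \cite[Theorem 3.1]{ms} asserts that for all $\ell\ge0$
\begin{equation}\label{eq:ms}
r_{\ell+1}\le\lambda^{\ell+1}r_0+A,\qquad
s_{\ell+1}\le\lambda^\ell\bigl(\|p_1-p^*\|+\sqrt2\,\eps_p\bigr)+B,
\end{equation}
where
\[
A=\sqrt2\,\eps_x+\sqrt2\,\frac{L_1L_2}{\sigma_1}\eps_p,\qquad
B=\sqrt2\,\eps_p+\sqrt2\,\frac{L_1L_2}{\sigma_2}\eps_x.
\]

Our proof uses only two properties of $\Phi$:
\begin{itemize}
\item[(H1)] Every $\Phi(\cdot,p)$ is $\sigma_1$-strongly convex, and every $\Phi(x,\cdot)$ is $\sigma_2$-strongly convex.
\item[(H2)] For all $x,x'\in Q_1$ and $p,p'\in Q_2$,
\[
|\Phi(x,p)-\Phi(x,p')-\Phi(x',p)+\Phi(x',p')|\le L\|x-x'\|\,\|p-p'\|.
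\]
\end{itemize}
The objectives \eqref{eq:class} satisfy both, with $L=L_1L_2$, since for them the left-hand side of (H2) equals $|\la G_1(x)-G_1(x'),G_2(p)-G_2(p')\ra|$.

\begin{thm}\label{thm:main}
Assume (H1) and (H2). Put $\rho=L^2/(\sigma_1\sigma_2)$ and $c_\ell=\sum_{j=0}^{\ell-1}\rho^j$. Every run of the scheme satisfies, for all $\ell\ge0$,
\begin{align}
r_\ell&\le\rho^\ell r_0+c_\ell\Bigl(\eps_x+\frac L{\sigma_1}\eps_p\Bigr),\label{eq:mainx}\\
s_{\ell+1}&\le\rho^\ell\bigl(\|p_1-p^*\|+\eps_p\bigr)+c_\ell\Bigl(\eps_p+\frac L{\sigma_2}\eps_x\Bigr).\label{eq:mainp}
\end{align}
\end{thm}

\begin{proof}
Let $\bar p$ minimize $\Phi(\x_\ell,\cdot)$, and let $g$ be the subgradient at $\p_{\ell+1}$ from Definition \ref{dfn}. Adding the inequalities \eqref{eq:sc} for $\Phi(\x_\ell,\cdot)$ at $\p_{\ell+1}$ and at $\bar p$, each evaluated at the other point, gives
\[
\sigma_2\|\p_{\ell+1}-\bar p\|^2\le\la g,\p_{\ell+1}-\bar p\ra\le\delta_1.
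\]
Doing the same for $\Phi(\x_\ell,\cdot)$ and $\Phi(x^*,\cdot)$ at their minimizers $\bar p$ and $p^*$ gives
\[
\sigma_2\|\bar p-p^*\|^2\le\Phi(\x_\ell,p^*)-\Phi(\x_\ell,\bar p)+\Phi(x^*,\bar p)-\Phi(x^*,p^*)\le Lr_\ell\|\bar p-p^*\|.
\]
The triangle inequality, and the same argument with the blocks exchanged, now yield
\begin{equation}\label{eq:step}
s_{\ell+1}\le\eps_p+\frac L{\sigma_2}r_\ell,\qquad
r_{\ell+1}\le\eps_x+\frac L{\sigma_1}s_{\ell+1}.
\end{equation}
Hence $r_{\ell+1}\le\rho r_\ell+\eps_x+\frac L{\sigma_1}\eps_p$ and $s_{\ell+2}\le\rho s_{\ell+1}+\eps_p+\frac L{\sigma_2}\eps_x$. The first display with $\ell=0$ also shows $s_1\le\|p_1-p^*\|+\eps_p$. Both claims follow by induction.
\end{proof}

The next result shows that nothing was lost in this argument.

\begin{prop}\label{prop:sharp}
Fix $\sigma_1,\sigma_2,L_1,L_2$ with $\lambda<1$, and $\delta_1,\delta_2\ge0$, not both zero. For some objective \eqref{eq:class} and some run, \eqref{eq:mainx} and \eqref{eq:mainp} with $L=L_1L_2$ are equalities for all $\ell$. The estimates \eqref{eq:ms} hold for all objectives and runs with these constants if and only if $\lambda\le1-1/\sqrt2$.
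\end{prop}

\begin{proof}
On $\R\times\R$ take $\Phi(x,p)=\frac{\sigma_1}2x^2-Lxp+\frac{\sigma_2}2p^2$, whose minimizer is $(0,0)$. Starting from any $x_0\ge0$, put
\[
\p_{\ell+1}=\frac L{\sigma_2}\x_\ell+\eps_p,\qquad
\x_{\ell+1}=\frac L{\sigma_1}\p_{\ell+1}+\eps_x.
\]
The products in Definition \ref{dfn} equal $\sigma_2\eps_p^2=\delta_1$ and $\sigma_1\eps_x^2=\delta_2$, so this is a run of the scheme. It has $s_1=|p_1|+\eps_p$ and equality in \eqref{eq:step}, hence equality in \eqref{eq:mainx} and \eqref{eq:mainp}. In particular,
\[
r_\ell\to\frac A{\sqrt2(1-\lambda)},\qquad s_\ell\to\frac B{\sqrt2(1-\lambda)}.
\]
As $A>0$, this contradicts \eqref{eq:ms} if $\lambda>1-1/\sqrt2$. Otherwise $c_\ell\le1/(1-\lambda)\le\sqrt2$, and Theorem \ref{thm:main} implies \eqref{eq:ms}.
\end{proof}

For instance, $\sigma_1=\sigma_2=\delta_2=1$, $L=0.8$ and $\delta_1=x_0=0$ give $\x_2=1.64$, whereas \eqref{eq:ms} asserts $|\x_2|\le\sqrt2$.

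\begin{remark}\label{rem:exist}
\upshape
Existence and uniqueness of the minimizer do not require joint convexity either. Assume (H1), (H2) and $\rho<1$. Any minimizer defines a constant run with $\delta_1=\delta_2=0$, so Theorem \ref{thm:main} gives uniqueness.

For existence, fix $(x',p')$ in the relative interior of $Q_1\times Q_2$, where both partial functions have subgradients. Put $r=\|x-x'\|$ and $s=\|p-p'\|$. By (H2) and \eqref{eq:sc}, there is a constant $C$ such that
\begin{align*}
\Phi(x,p)&\ge\Phi(x,p')+\Phi(x',p)-\Phi(x',p')-Lrs\\
&\ge\frac{\sigma_1}2r^2-Lrs+\frac{\sigma_2}2s^2-C(1+r+s).
\end{align*}
The quadratic form is positive definite. Thus, if $\Phi$ is lower semicontinuous, it and its partial functions attain their minima.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

To apply Theorem \ref{thm:main} to the potential \eqref{eq:pot}, we verify (H1) and (H2) in the norms used in \cite{ms}:
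\[
\|X\|_{\mathbb F}^2=\sum_{k=1}^K\|x_k\|_2^2,\qquad
\|P\|_{\mathbb H}^2=\sum_{i=1}^N\|p_i\|_1^2.
\]
Assumptions \ref{ass:M}--\ref{ass:pi} are in force throughout. The first lemma is due to Müller, Nesterov and Shikhman \cite[Theorem 2]{mns}. We include a proof in which a coupling replaces their Hessian estimates. Its second half is the usual duality between smoothness and strong convexity.

\begin{lem}[\cite{mns}]\label{lem:beta}
For $K\ge2$, the function $E_i^*$ is $\beta_i$-strongly convex on $\Delta_K$ for $\|\cdot\|_1$, where $1/\beta_i=4\sum_{k<m}\gamma_i^{km}$.
\end{lem}

\begin{proof}
We omit the index $i$. Ties have probability zero, so differentiation under the expectation shows that $\nabla E(u)$ is the distribution of $J(u)=\arg\max_k(u^{(k)}+\xi^{(k)})$. For $k<m$, the event $\{J(u),J(u+d)\}=\{k,m\}$ confines $\xi^{(k)}-\xi^{(m)}$ to a fixed interval of length $|d^{(k)}-d^{(m)}|\le2\|d\|_\infty$. Therefore
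\[
\|\nabla E(u+d)-\nabla E(u)\|_1\le2\,\mathbb P\bigl(J(u+d)\ne J(u)\bigr)\le\|d\|_\infty/\beta.
\]
Integration gives $E(u+d)\le E(u)+\la\nabla E(u),d\ra+\|d\|_\infty^2/(2\beta)$.

Now test the supremum defining $E^*(p)$ at $u+(1-\alpha)d$, and the one defining $E^*(q)$ at $u-\alpha d$. When the last bound is inserted, the gradient terms cancel:
\begin{align*}
\alpha E^*(p)+(1-\alpha)E^*(q)\ge{}&\la\alpha p+(1-\alpha)q,u\ra-E(u)\\
&+\alpha(1-\alpha)\Bigl(\la p-q,d\ra-\frac{\|d\|_\infty^2}{2\beta}\Bigr).
\end{align*}
The supremum of the right-hand side over $u$ and $d$ is $E^*(\alpha p+(1-\alpha)q)+\alpha(1-\alpha)\frac\beta2\|p-q\|_1^2$.
\end{proof}

From now on, $\beta_i>0$ may be this or any other convexity parameter of $E_i^*$ on $\Delta_K$ for $\|\cdot\|_1$. For $K=1$ every positive number qualifies. The constants of \cite{ms} are
\[
\sigma_1=\sigma_{\min}^{2t}\min_k\frac{\tau_k}{\eta_k},\qquad
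\sigma_2=\min_i\beta_i,\qquad
L_1=\sqrt N\,\sigma_{\max}^t,\qquad L_2=1,
\]
so that
\begin{equation}\label{eq:lambda}
\lambda=\frac{N\kappa^{2t}}{\min_k(\tau_k/\eta_k)\cdot\min_i\beta_i}.
\end{equation}
With these values, \cite[Theorem 4.1]{ms} asserts \eqref{eq:ms} for the network manipulation algorithm whenever $\lambda<1$. The constant $L_1$ can be improved, because differences of probability vectors are orthogonal to $e$.

\begin{lem}\label{lem:const}
The potential \eqref{eq:pot} satisfies (H1), and it satisfies (H2) with $L=L_1/\sqrt2$.
\end{lem}

\begin{proof}
Since $\|M^tz\|_2\ge\sigma_{\min}^t\|z\|_2$, each function $x_k\mapsto-\pi_k(M^tx_k)/\eta_k$ is $\sigma_1$-strongly convex. Each $E_i^*$ is $\sigma_2$-strongly convex. The term $\la G(X),P\ra$ is linear in $P$, and it is convex in $X$ because $P\ge0$. Summing over columns gives (H1).

Let $w_i$ be the $i$-th column of $G(X)-G(X')$, and put $\omega=\sigma_{\max}^t\|X-X'\|_{\mathbb F}/\sqrt2$. For $k\ne m$, the triangle inequality gives
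\[
|w_i^{(k)}-w_i^{(m)}|\le\sigma_{\max}^t\bigl(\|x_k-x_k'\|_2+\|x_m-x_m'\|_2\bigr)\le2\omega.
\]
So $\|w_i-a_ie\|_\infty\le\omega$, where $a_i$ is the midpoint of the largest and smallest entries of $w_i$. Consequently,
\[
|\la G(X)-G(X'),P-P'\ra|=\Bigl|\sum_{i=1}^N\la w_i-a_ie,\,p_i-p_i'\ra\Bigr|\le\omega\sqrt N\,\|P-P'\|_{\mathbb H},
\]
which is (H2).
\end{proof}

Below, $r_\ell=\|\tilde X_\ell-X^*\|_{\mathbb F}$ and $s_\ell=\|\tilde P_\ell-P^*\|_{\mathbb H}$, and $P_1$ minimizes $\Phi(\tilde X_0,\cdot)$. We call a run \emph{uniformly inexact} if in each step the subgradient of Definition \ref{dfn} satisfies $\la g,\z-z\ra\le\delta$ for all feasible $z$, and not just for $z=\bar z$. This is the measure of accuracy used for smooth problems in \cite[Definition 2]{sto}.

\begin{thm}\label{thm:net}
Let $\lambda<2$. The potential \eqref{eq:pot} has a unique minimizer $(X^*,P^*)$, and every run satisfies, for all $\ell\ge0$,
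\begin{align}
r_\ell&\le\Bigl(\frac\lambda2\Bigr)^\ell r_0+\frac2{2-\lambda}\Bigl(\eps_x+\frac{L_1}{\sqrt2\,\sigma_1}\eps_p\Bigr),\label{eq:netx}\\
s_{\ell+1}&\le\Bigl(\frac\lambda2\Bigr)^\ell\bigl(\|P_1-P^*\|_{\mathbb H}+\eps_p\bigr)+\frac2{2-\lambda}\Bigl(\eps_p+\frac{L_1}{\sqrt2\,\sigma_2}\eps_x\Bigr).\label{eq:netp}
\end{align}
Moreover, the estimates \eqref{eq:ms} hold
\begin{itemize}
\item[(a)] unchanged, if $\lambda\le2-\sqrt2$;
\item[(b)] for all $\lambda<1$, if the first summands of $A$ and $B$ are replaced by $2\eps_x$ and $2\eps_p$;
\item[(c)] unchanged for all $\lambda<1$, if the run is uniformly inexact.
\end{itemize}
\end{thm}

\begin{proof}
All minima exist, since $\Phi$ is lower semicontinuous on a compact set. By Lemma \ref{lem:const}, Theorem \ref{thm:main} applies with $L=L_1/\sqrt2$, $\rho=\lambda/2$ and $c_\ell\le2/(2-\lambda)$. This gives \eqref{eq:netx} and \eqref{eq:netp}, and Remark \ref{rem:exist} gives uniqueness. The factor $2/(2-\lambda)$ is at most $\sqrt2$ in case (a) and at most $2$ in case (b), which proves these two claims.

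For (c), add the inequalities \eqref{eq:sc} for $\Phi(\cdot,\tilde P_{\ell+1})$ at $\tilde X_{\ell+1}$ and for $\Phi(\cdot,P^*)$ at $X^*$. Uniform inexactness with $z=X^*$ and (H2) give
\[
\sigma_1r_{\ell+1}^2\le\delta_2+Lr_{\ell+1}s_{\ell+1}.
\]
Either $r_{\ell+1}\le A$, or $r_{\ell+1}>A\ge\sqrt2\,\eps_x$. In the second case, we divide by $\sigma_1r_{\ell+1}$ and use \eqref{eq:step}:
\[
r_{\ell+1}\le\frac{\eps_x}{\sqrt2}+\frac L{\sigma_1}\Bigl(\eps_p+\frac L{\sigma_2}r_\ell\Bigr)=\frac{A+\lambda r_\ell}2.
\]
As $\lambda<1$, induction gives $r_\ell\le(\lambda/2)^\ell r_0+A$. Exchanging the blocks gives $s_{\ell+1}\le(\lambda/2)^\ell s_1+B$, and $s_1\le\|P_1-P^*\|_{\mathbb H}+\eps_p$ as before.
\end{proof}

A network with two nodes shows that the restriction in (a) is necessary.

\begin{prop}\label{prop:net}
For each $\lambda\in(0,1)$, the factor $2/(2-\lambda)$ in \eqref{eq:netx} and \eqref{eq:netp} is best possible. For each $\lambda\in(2-\sqrt2,1)$, some run of the network manipulation algorithm violates \eqref{eq:ms}.
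\end{prop}

\begin{proof}
Take $n=K=2$, $N=1$, $M=I$, $v_1=e_1$, $\eta_k=1$ and $\pi_k(x)=-\|x-e/2\|_2^2/(2\lambda)$. Let the two errors be independent centered Gumbel variables of scale one. Their difference is logistic with maximal density $1/4$. Hence $\sigma_2=\beta_1=1$, $\sigma_1=1/\lambda$ and $L_1=1$, in agreement with \eqref{eq:lambda}.

Introduce isometric coordinates $y\in[-1/\sqrt2,1/\sqrt2]^2$ for $X$ by $x_k=e/2+y^{(k)}(e_2-e_1)/\sqrt2$. Then $\|v_1-x_k\|_2=1/\sqrt2+y^{(k)}$, and
\[
\Phi=\frac1{\sqrt2}+\frac{\|y\|_2^2}{2\lambda}+\la y,p\ra+E_1^*(p).
\]
The exact response to $y$ is the logit vector $\nabla E_1(-y)$, with entries proportional to $\exp(-y^{(k)})$. The exact response to $p$ is $-\lambda p$ whenever this point is feasible. By uniqueness and symmetry, $p^*=e/2$ and $y^*=-\lambda e/2$.

For $0<\theta\le1/5$, the point $\tilde y=y^*+\theta(e_1-e_2)$ is feasible. The exact response $\p$ to $\tilde y$, and the exact response $\bar y$ to $\p$, are
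\[
\p=p^*-\frac{\tanh\theta}2(e_1-e_2),\qquad
\bar y=y^*+\frac{\lambda\tanh\theta}2(e_1-e_2).
\]
The gradient of $\Phi(\cdot,\p)$ at $\tilde y$ is $\sigma_1(\tilde y-\bar y)$. So the constant sequence $(\tilde y,\p)$ is a run with $\delta_1=0$ and $\delta_2=\sigma_1\|\tilde y-\bar y\|_2^2$. For this run,
\[
r_\ell=\sqrt2\,\theta,\qquad s_\ell=\tanh\theta,\qquad
\eps_p=0,\qquad \eps_x=\sqrt2\Bigl(\theta-\frac\lambda2\tanh\theta\Bigr).
\]
As $\theta\downarrow0$, both $r_\ell/\eps_x$ and $\sqrt2\,s_\ell/\eps_x$ tend to $2/(2-\lambda)$. The first terms of \eqref{eq:netx} and \eqref{eq:netp} vanish as $\ell\to\infty$, so the factor cannot be lowered. Likewise, \eqref{eq:ms} would force $r_\ell/\eps_x\le\sqrt2$, which fails for small $\theta$ if $\lambda>2-\sqrt2$.
\end{proof}

We close with the consequences for the interpretation of the model in \cite{ms}.
\begin{itemize}
\item[] {\bf Interaction network.} The guaranteed rate still depends on the network through $\kappa^{2t}$, but the admissible values of $N\kappa^{2t}$ are twice as large.
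\item[] {\bf Agents.} A larger $\min_i\beta_i$, which corresponds to noisier choices, lowers both the contraction factor and the limiting error bounds in \eqref{eq:netx} and \eqref{eq:netp}.
\item[] {\bf Organizations.} A larger $\min_k\tau_k/\eta_k$, which corresponds to more conservative organizations, has the same two effects.
\end{itemize}
The qualitative conclusions of Müller and Shikhman are therefore unaffected by the correction.

\end{document}
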